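# When Hypernetworks Can Hide Gradients: A Provable Defense from a Shared Secret, and Two Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) exposes client data to Gradient Inversion Attacks (GIA). HyperFL (Guo et al. 2025) proposes to remove this exposure by architecture alone: clients run gradient descent through a hypernetwork with a private embedding and upload only the hypernetwork's parameters. Its privacy argument is heuristic. We prove that the idea can work, and we identify two things that it requires.

First, for clients who share a secret, we construct a polynomial-size hypernetwork with which HyperFL follows FedAvg to any accuracy $\epsilon$. Up to a small statistical error, a passive server of unlimited computing power learns only one scalar per upload. With $m$ clients and $T$ rounds, an upload is $mT+1$ numbers longer than in FedAvg. The result assumes fixed embeddings, exact arithmetic, no collusion, and steps of length at least $\epsilon$.

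Second, this hypernetwork has curvature of order $1/\epsilon$, and for a fixed problem size that order is optimal. A hypernetwork that follows FedAvg with curvature $o(1/\epsilon)$ asymptotically just rotates the updates, so it reveals their inner products.

Third, without a shared secret, every polynomial-time FL framework either yields a key-agreement protocol or is matched, for infinitely many security parameters, by clients who perturb their own gradients. Here the server and the perturbations may use the population distribution. The comparison holds for every per-client measure of reconstruction, and the aggregated gradient loses arbitrarily little accuracy.

## 1 Introduction

FL trains a model on data that stay with their owners (McMahan et al. 2017). The exchanged updates can nevertheless be inverted (Zhu, Liu, and Han 2019), sometimes exactly and for whole batches (Dimitrov et al. 2024; Bakarsky et al. 2025). The standard defenses with proofs use noise, which costs accuracy, or a cryptographic protocol such as secure aggregation (Bonawitz et al. 2017).

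Guo et al. (2025) asked whether a change of framework could replace these mechanisms. In their HyperFL, client $i$ generates its model as $\theta=h(\mathbf v_i;\varphi)$, keeps the embedding $\mathbf v_i$, and shares $\varphi$. They argue that the attacker's optimization problem becomes hard, and a follow-up takes the same approach (Guo et al. 2026). Such arguments concern particular attacks, and they leave the following question open:

> *Is there any hypernetwork whose training provably hides the gradients at no cost in accuracy, and what must it contain?*

Our construction uses the fact that the model depends on the value of $h$, while the upload depends on its derivative. A ripple of tiny amplitude and high frequency barely changes the value and randomizes the derivative. If this randomness lies in a secret subspace that the model ignores, backpropagation itself masks the update. Both ingredients, the ripple and the secret, turn out to be needed.

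The contributions are as follows.

- **A provable instance of HyperFL (Theorem 1).** With a shared secret and steps no shorter than $\epsilon$, a passive server's whole view can be approximately simulated from one norm per upload. This holds for every target network, dataset and number of local steps. Under standard assumptions the FedAvg convergence rate is kept, up to an $O(\epsilon^2)$ term.
- **A curvature threshold (Theorem 2).** Whatever secrets the clients hold, a hypernetwork that follows FedAvg to accuracy $\epsilon$ needs curvature $\Omega(1/\epsilon)$, for a fixed problem size, to hide the angles between updates.
- **A barrier for all frameworks without a shared secret (Theorem 3).** Against a server that knows the population, an efficient framework that beats local perturbation by a constant relative margin can be converted into key agreement. Differential privacy is not assumed, so the theorem also covers empirical defenses.

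We make no claim that the multilayer perceptron used by Guo et al. is private.

## 2 Related Work

**Architectural Defenses.** Several defenses place a private key inside the network (Ren et al. 2023; Zhang et al. 2026). Many earlier obfuscations were broken by adaptive attacks (Yue et al. 2023). Carlini et al. (2021) prove limits for schemes that encode training instances, whereas Theorem 3 allows arbitrary interaction. We know of no earlier proof that gradient descent through a hypernetwork hides the gradients.

**Secret Linear Maps.** A secret rotation preserves distances and is vulnerable to known inputs (Liu, Giannella, and Kargupta 2006). The closest precursor of Theorem 1 is the coding of Hayati, Murguia, and van de Wouw (2022), which lifts the model to a larger space and adds noise in the kernel of the decoder. In our construction the training rule is unchanged, the masks come from the hypernetwork's own Jacobian, and the guarantee covers the joint law of all uploads. The idea that small changes to a function can make its gradients uninformative is familiar from gradient masking (Athalye, Carlini, and Wagner 2018).

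**Privacy and Key Agreement.** Against an unbounded observer, limits on distributed estimation follow because the inputs are independent given the transcript (Chan, Shi, and Song 2012; Barnes, Han, and Özgür 2020). This argument fails for efficient observers. Haitner et al. (2020) recover it for two output bits, up to a constant additive error, unless infinitely-often key agreement exists. Accurate differentially private two-party protocols for XOR and inner product imply key agreement or oblivious transfer (Haitner et al. 2019, 2022, 2025). Theorem 3 treats polynomially many parties, has a relative error term, and does not fix a privacy definition. The tools it borrows are credited in Appendix A.4.

## 3 Method

### 3.1 Problem Formulation

There are $m$ clients, $T$ rounds and $E$ local steps per round. The target network has weights $\theta\in\mathbb R^p$, and the hypernetwork has parameters $\varphi\in\mathbb R^N$. Until Section 4.4 the embeddings are fixed, an option that HyperFL allows. Write $h_i=h(\mathbf v_i;\cdot)$ and let $J_i$ be its Jacobian.

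**Local Training Procedure.** In round $t$, client $i$ starts from the broadcast $\varphi_{i,t,0}=\bar\varphi_t$, where $\bar\varphi_1=0$. It evaluates a minibatch gradient at the generated weights $h_i(\varphi_{i,t,s})$ and forms the *step* $d_{i,t,s}=-\eta\nabla_\theta\ell$. By the chain rule, SGD on $\varphi$ is

$$\varphi_{i,t,s+1}=\varphi_{i,t,s}+J_i(\varphi_{i,t,s})^\top d_{i,t,s},\qquad 0\le s<E. \tag{1}$$

**Global Aggregation.** The client uploads $u_{i,t}=\varphi_{i,t,E}-\bar\varphi_t$. The server sets $\bar\varphi_{t+1}=\bar\varphi_t+\frac1m\sum_i u_{i,t}$. It follows the protocol, sees every upload, and colludes with no client.

With the same steps, FedAvg would upload $\Delta_{i,t}=\sum_s d_{i,t,s}$ and visit the points

$$x_{i,t,s}=\theta_0+\frac1m\sum_{t'<t}\sum_j\Delta_{j,t'}+\sum_{s'<s}d_{i,t,s'}.$$

The hypernetworks are **$\epsilon$-faithful** if $\|h_i(\varphi_{i,t,s})-x_{i,t,s}\|\le\epsilon$ for all $i$, $t\le T$ and $s\le E$, under every choice of steps of norm at most 2. Their **curvature** is

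$$\Gamma=\max_i\operatorname{Lip}(J_i)\cdot\max_i\sup_\varphi\|J_i(\varphi)\|^2 .$$

### 3.2 A Rippled Hypernetwork

Put $n=mT+1$ and $N=p+n$. The embedding $\mathbf v_i=(O,A_i)$ has two parts.

- The shared part $O$ is a uniformly random orthogonal $N\times N$ matrix. Its first $p$ rows form $P$, and its last $n$ rows form $Q$.
- The private part $A_i\in\mathbb R^{p\times 2nK}$ has independent standard normal entries and is drawn independently by each client.

Let $\Psi(y)=(\cos k\lambda y_j,\ \sin k\lambda y_j)_{j\le n,\,k\le K}$ be a positional encoding of $y\in\mathbb R^n$. The hypernetwork is

$$h(\mathbf v_i;\varphi)=\theta_0+P\varphi+r_i(Q\varphi),\qquad r_i(y)=\frac{\alpha}{\sqrt K}\,A_i\Psi(y). \tag{2}$$

Given an accuracy $\epsilon\in(0,1)$ and a privacy error $\delta\in(0,1)$, put $q=ET$ and choose

$$\rho=\frac{\delta}{8mq^2\sqrt{np}},\quad K=\Big\lceil\frac{32mnq^2}{\rho\delta}\Big\rceil,\quad B=\sqrt{\frac{2mnpK}{\delta}},\quad \sigma^2=\frac{2mq}{\delta},$$

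$$\alpha=\frac{\epsilon}{KB\sqrt n},\qquad \varsigma^2=\frac1K\sum_{k=1}^K k^2,\qquad \lambda=\frac{\sigma}{\alpha\varsigma}.$$

The size of the network does not depend on $\epsilon$.

## 4 Analysis and Insights

### 4.1 Privacy Protection Analysis

**Assumption 1.** The data and minibatch coins are independent of the embeddings. Each step is a measurable function of the client's data, its coins, and the weights generated for it so far. Arithmetic is exact.

This allows any loss, any target network, and a privately trained classifier head.

Let $W$ collect all data, minibatch coins, generated weights and steps, and define

$$\nu_{i,t}=\Big(\sum_s\|d_{i,t,s}\|^2\Big)^{1/2}.$$

Independently of $W$, draw a uniformly random $n$-dimensional subspace of $\mathbb R^N$, and then independent standard Gaussian vectors $\zeta_{i,t}$ in that subspace.

**Theorem 1.** *Run HyperFL with the hypernetwork (2) under Assumption 1.*

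1. *With probability at least $1-\delta$, every client has $\sup_y\|r_i(y)\|\le\epsilon$. The hypernetworks are then $\epsilon$-faithful, even for steps of unrestricted norm, and $\Gamma\le\operatorname{poly}(m,T,E,p,1/\delta)/\epsilon$.*
2. *Let $\delta_0$ be the probability that some step is shorter than $\epsilon$. Then*

$$\operatorname{TV}\Big(\big(W,(u_{i,t})_{i,t}\big),\ \big(W,(\sigma\nu_{i,t}\zeta_{i,t})_{i,t}\big)\Big)\le 2\delta+2\delta_0 .$$

Because the bound is joint with $W$, it survives side information about the training run. For example, a server that knows the true updates of all clients but one still cannot decode the remaining client's uploads.

**Corollary 1.** *In Theorem 1, suppose that all steps have norm in $[\epsilon,1]$. Fix any criterion for successful reconstruction of the data, and let $p_0$ be the best success probability without the uploads. Every attack succeeds with probability at most*

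$$\Big(2+\frac n\delta\ln\frac1\epsilon\Big)^{mT}p_0+3\delta .$$

*If all steps are normalized to a common known length, the bound is $p_0+2\delta$.*

Thus an upload is worth only logarithmically many bits to the attacker, however large the model is.

### 4.2 Convergence Analysis

The convergence theorem of Guo et al. assumes smoothness in $\varphi$. For (2) that constant is huge, but only smoothness in $\theta$ is needed.

**Assumption 2.** The classifier heads are fixed or included in $\theta$. Each client loss $\mathcal L_i(\theta)$ is $L$-smooth. Given the past, the clients' minibatch gradients are independent and unbiased, with second moment at most $G^2$. The average loss $\mathcal L$ satisfies $\mathcal L(\theta_0)-\inf\mathcal L\le D$.

**Corollary 2.** *Let Assumption 2 hold, let $\eta\le1/L$, and condition on the event in Theorem 1(1). Let $\bar x_k$ be the average of the clients' points $x_{i,t,s}$ before the $k$-th step. Then*

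$$\frac1{ET}\sum_{k=1}^{ET}\mathbb E\|\nabla\mathcal L(\bar x_k)\|^2\le\frac{2D}{\eta ET}+\frac{\eta LG^2}{m}+2L^2\eta^2E^2G^2+2L^2\epsilon^2 .$$

Apart from its last term, this is the usual form of the FedAvg bound (Yu, Yang, and Zhu 2019).

### 4.3 The Need for Curvature

The next theorem is deterministic. The embeddings may be arbitrarily long and correlated, and the hypernetwork may contain any cryptographic computation.

**Theorem 2.** *Let $T\ge2$, and let the hypernetworks be $\epsilon$-faithful with curvature $\Gamma$. Suppose that $\beta=2\sqrt{\epsilon\Gamma}+2m\epsilon<1$. There is a matrix $P_*$ with orthonormal rows, depending only on $\mathbf v_1$, such that every run with steps of norm at most 1 satisfies*

$$\|u_{i,t}-P_*^\top\Delta_{i,t}\|\le 3ET\sqrt\beta\,\sum_s\|d_{i,t,s}\|\qquad\text{for all }i,t.$$

When $\beta$ is small, the server therefore sees the FedAvg transcript through a single isometry. It learns approximately the inner product of any two updates, across clients and rounds.

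**Corollary 3.** *Let $m,T\ge2$ and $\epsilon\le1/(144mE^2T^2)$. If $\epsilon$-faithful hypernetworks have $\Gamma<(12ET)^{-4}/\epsilon$, then the server distinguishes with certainty two runs in which every step has norm 1.*

Together with Theorem 1, this shows that for fixed $m,T,E,p$ and fixed small $\delta$, the least curvature that hides everything but the norms is $\Theta(1/\epsilon)$.

The exclusion of collusion in Theorem 1 is also unavoidable. Apply faithfulness with the steps of all clients except $j$ set to zero in round $t$. It shows that $m\big(h_i(\bar\varphi_t+u_{j,t}/m)-h_i(\bar\varphi_t)\big)$ is within $2m\epsilon$ of $\Delta_{j,t}$. So for every faithful hypernetwork, one embedding decodes all uploads.

### 4.4 The Need for a Shared Secret

We now drop faithfulness, fixed embeddings and the form (1). Let $\kappa$ be a security parameter. *Efficient* means computable by randomized circuits of size $\operatorname{poly}(\kappa)$, for honest parties and attackers alike. A *key-agreement protocol* lets two efficient parties agree over a public channel on a bit that no efficient observer predicts with non-negligible advantage.

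**Assumption 3.** A population $\mathcal P$ is sampled efficiently. Given $\mathcal P$, the datasets $D_0,\dots,D_m$ and the parties' coins are independent and efficiently samplable. The clients and the server run an efficient protocol. The server's view $\mathcal V$ consists of $\mathcal P$, its own coins, and all messages.

Client $i\ge1$ has a gradient $g_i=g_i(\mathcal P,D_i)\in\mathbb R^p$, centered so that $\mathbb E[g_i\mid\mathcal P]=0$. From $\mathcal P$ and its own view, client 0 forms a private estimate $F$ of $S=\sum_{i\ge1}g_i$. These vectors are efficiently computable and have polynomially bounded fourth moments.

This covers HyperFL with trained embeddings and private heads, provided that any common initialization is known to the server and so belongs to $\mathcal P$. The server need not see $F$. Write

$$I=\sum_{i\ge1}\mathbb E\|g_i\|^2,\qquad a=\mathbb E\|F-S\|^2 .$$

The estimate $F=0$ has error $I$, so we assume $a\le I$.

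**Theorem 3.** *Let Assumption 3 hold, and fix constants $\gamma\in(0,1]$ and $c>0$. Either the framework can be turned into a key-agreement protocol, or there are an efficient attack $(\hat g_i(\mathcal V))_{i\ge1}$ and efficient local randomizers $\mathcal R_i=\mathcal R_i(\mathcal P,D_i)$, run with independent coins, with the following properties.*

1. *For every $i$, the triple $(\mathcal P,D_i,\mathcal R_i)$ has the same law as $(\mathcal P,D_i,\hat g_i(\mathcal V))$.*
2. *For infinitely many $\kappa$,*

$$\mathbb E\Big\|\sum_i\mathcal R_i-S\Big\|^2=\sum_i\mathbb E\|\hat g_i-g_i\|^2\le a+\gamma\min\{a,I-a\}+\kappa^{-c}.$$

Consider the protocol in which each client simply uploads $\mathcal R_i$. By part 2, it aggregates almost as accurately as the framework. The error term is relative at both ends, so this remains meaningful for nearly exact and for barely useful frameworks. By part 1, any efficient attack on one such upload gives an equally successful attack on the framework, whether success is measured by PSNR, SSIM, label recovery or membership.

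The randomizers depend on $\mathcal P$, so they serve as a benchmark and are not proposed for deployment. The first alternative cannot be removed, because with key agreement the clients can send their gradients to client 0 under one-time pads.

The theorem also applies to frameworks that never form an aggregate. Let $\mathcal P=\theta^*\in\mathbb R^p$ have prior density $\pi$, and let $g_i$ be the gradient of the negative log-likelihood of $D_i$ at $\theta^*$. Suppose that client 0 learns $\hat\theta$, with $R=\mathbb E\|\hat\theta-\theta^*\|^2$, in a protocol that is not given $\theta^*$. Put $s_0=\nabla\ln\pi(\theta^*)-g_0$ and $I_0=\mathbb E\|s_0\|^2$. The regularity conditions of the van Trees inequality (Gill and Levit 1995) give

$$\mathbb E\langle\hat\theta-\theta^*,s_0-S\rangle=p,\qquad \mathbb E\|s_0-S\|^2=I_0+I. \tag{3}$$

The *collaboration gain* $\mathcal G=p^2/R-I_0$ is at most zero for a client that trains alone.

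**Corollary 4.** *Let Assumption 3 and (3) hold, with $s_0$ and $\hat\theta-\theta^*$ efficiently computable and of polynomially bounded fourth moment, and let $\mathcal G\ge0$. Unless the framework yields key agreement, an efficient attack achieves, for infinitely many $\kappa$,*

$$I-\sum_i\mathbb E\|\hat g_i-g_i\|^2\ge(1-\gamma)\mathcal G-\kappa^{-c}.$$

In these units, the server recovers about as much of the individual gradients as the client gains from collaborating.

## 5 Conclusion

Gradient descent through a hypernetwork can provably hide the gradients while following FedAvg. The construction uses high curvature and a shared secret. Theorem 2 shows that the curvature is necessary for faithful hypernetworks. Theorem 3 shows that, when the server knows the population, improving on local perturbation without the secret requires key agreement.

The results are theoretical and we ran no experiments. The communication overhead is small, but our polynomial bound on the embedding size is far from practical, and we have not analyzed rounding errors. Theorem 3 is proved only for constant $\gamma$.

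## A Proofs of Theoretical Results

Auxiliary symbols are local to each proof.

### A.1 Proof of Theorem 1

Use the coordinates $x=\theta_0+P\varphi$ and $y=Q\varphi$. Since $O$ is orthogonal, (1) becomes

$$x\leftarrow x+d,\qquad y\leftarrow y+Dr_i(y)^\top d, \tag{4}$$

and the generated weights are $x+r_i(y)$. Aggregation averages both coordinates. Thus $x$ is exactly the point $x_{i,t,s}$. Moreover, the process (4), and hence $W$, is independent of $O$.

**Part 1.** By Markov's inequality, with probability at least $1-\delta$ all $\|A_i\|_F\le B$. We have

$$\|\Psi\|=\sqrt{nK},\qquad \|D\Psi\|=\lambda\varsigma\sqrt K,\qquad \operatorname{Lip}(D\Psi)\le\lambda^2K^{5/2},$$

and $K^2/3\le\varsigma^2\le K^2$. Hence $\|r_i\|\le\alpha B\sqrt n\le\epsilon$, $\|Dr_i\|\le\sigma B$ and $\operatorname{Lip}(Dr_i)\le3B\sigma^2/\alpha$. This gives faithfulness and

$$\Gamma\le3\sigma^2B^2K\sqrt n\,(1+\sigma^2B^2)/\epsilon .$$

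**Part 2.** We first replace the ripples by fresh Gaussians and then use the rotation.

*Step 1: queries.* Each output coordinate of $r_i(y)$ has the form $\alpha\sum_{j\le n}f_j(\lambda y_j)$, where

$$f_j(z)=K^{-1/2}\sum_{k\le K}(a_k\cos kz+b_k\sin kz).$$

Each client has $np$ independent processes of this kind. A local step queries each of them for the pair $(f(z),f'(z)/\varsigma)$. At a fixed $z$, this pair is standard Gaussian in $\mathbb R^2$.

For two points at difference $\tau$, the cross-covariance has entries

$$\frac1K\sum_k\cos k\tau,\qquad \pm\frac1{K\varsigma}\sum_kk\sin k\tau,\qquad \frac1{K\varsigma^2}\sum_kk^2\cos k\tau .$$

For nonnegative increasing $c_k$, summation by parts gives $|\sum_kc_ke^{\mathrm ik\tau}|\le c_K/|\sin(\tau/2)|$. The cross-covariance therefore has Frobenius norm at most $4/(K|\sin(\tau/2)|)$.

Call two queries of one client, at $y$ and $y'$, *separated* if $|\sin(\lambda(y_j-y'_j)/2)|\ge4/(K\rho)$ for every $j$. All their cross-covariances then have norm at most $\rho$.

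*Step 2: an ideal process.* In the ideal process, every query is answered by fresh standard Gaussians. The steps then depend only on the data, the coins and the value answers. They do not depend on the derivative answers. Conditionally on the data, coins and value answers, the increments of $y$ are therefore independent, with laws $N(0,\sigma^2\|d\|^2I_n)$.

Take two queries of one client, and suppose that all steps before the later query have norm at least $\epsilon$. The client's last step before the later query enters the later point with coefficient $1$ or $1/m$. It does not enter the earlier point. So $\tau=\lambda(y'_j-y_j)$ is conditionally Gaussian, with standard deviation at least

$$\frac{\lambda\sigma\epsilon}{m}=\frac{\sigma^2}{m}\cdot\frac{\epsilon}{\alpha\varsigma}\ge1 .$$

By unimodality, its density modulo $2\pi$ is at most $(2\pi)^{-1}+(2\pi)^{-1/2}<0.56$. Consequently $\Pr(|\sin(\tau/2)|<b)\le4b$ for every $b>0$. A union bound shows that separation fails before the first short step with probability at most

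$$mn\cdot\frac{q^2}2\cdot\frac{16}{K\rho}\le\frac\delta4 .$$

*Step 3: coupling.* Fix the data and coins, and list the $mq$ steps in an order consistent with the protocol. Each query point is a function of earlier answers. Given those answers, the real processes thus remain independent Gaussians, conditioned on the linear constraints observed so far.

Suppose that the current query and the client's earlier queries are pairwise separated. For one scalar process, let $\mathbf a$ be the vector of earlier answers. Let $\Sigma$ be the covariance matrix of the earlier queries, and $C$ their cross-covariance with the new query. The real answer has law

$$N(C\Sigma^{-1}\mathbf a,\ I_2-C\Sigma^{-1}C^\top).$$

Since $q\rho\le1/2$, we have $\Sigma\succeq I/2$. Also $\|C\|_F^2\le q\rho^2$. Using $-z-\ln(1-z)\le z$ on $[0,1/2]$, the KL divergence of this law from $N(0,I_2)$ is at most

$$\tfrac12\big(4q\rho^2\|\mathbf a\|^2+2q\rho^2\big).$$

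In the ideal process $\mathbb E\|\mathbf a\|^2\le2q$, so this bound has expectation at most $5q^2\rho^2$. Sum over the $np$ processes and apply the Pinsker and Jensen inequalities. On the event of separation, the expected total variation distance at this step is at most $2q\rho\sqrt{np}$.

Couple the real and ideal answers maximally for as long as the histories agree, the queries are separated, and no step is short. The two complete runs differ with probability at most

$$\delta_0+\delta/4+2mq^2\rho\sqrt{np}=\delta_0+\delta/2. \tag{5}$$

*Step 4: the rotation.* Let $M=mT$. In the ideal process, conditionally on $W$, the matrix of uploads is

$$O^\top\begin{pmatrix}H\\ Z\end{pmatrix}\operatorname{diag}(\sigma\nu_{i,t}).$$

Here $Z\in\mathbb R^{n\times M}$ is standard Gaussian, and $H$ has columns $\Delta_{i,t}/(\sigma\nu_{i,t})$, read as zero when $\nu_{i,t}=0$. By Cauchy–Schwarz, $\operatorname{tr}H^\top H\le ME/\sigma^2=\delta/2$. The simulated uploads are the same expression with $H=0$.

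Two $N\times M$ matrices with the same Gram matrix differ by an orthogonal map. Since $O$ is uniform, it suffices to compare the laws of $H^\top H+Z^\top Z$ and $Z^\top Z$.

Because $n=M+1$, the Wishart density of $Z^\top Z$ is proportional to $e^{-\operatorname{tr}(\cdot)/2}$ on the positive definite cone. This law is memoryless: shifting it by $H^\top H$ is the same as conditioning on $Z^\top Z\succ H^\top H$, an event of probability $e^{-\operatorname{tr}(H^\top H)/2}$. The total variation distance is therefore at most $\delta/4$.

Apply (5) once to pass to the ideal process, and once more to return to the real law of $W$. The total is $2(\delta_0+\delta/2)+\delta/4\le2\delta+2\delta_0$. ∎

### A.2 Proofs of Corollaries 1 and 2

**Corollary 1.** Here $\delta_0=0$. Round each $\ln\nu_{i,t}$ down to a multiple of $\delta/n$. For $\tau\ge0$,

$$\operatorname{KL}\big(N(0,e^{-2\tau})\,\|\,N(0,1)\big)\le\tau^2 .$$

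There are $mTn\le n^2$ Gaussian coordinates, so by Pinsker's inequality rounding moves the simulated view by at most $\delta$.

The rounded norms take at most $(2+\frac n\delta\ln\frac1\epsilon)^{mT}$ joint values. For each fixed value, running the attack on the simulated view is a blind guess, which succeeds with probability at most $p_0$. Summing over the values gives the first bound. With normalized steps, the simulated view is already independent of the data. ∎

**Corollary 2.** By (4), $\bar x_k$ moves by $-\eta$ times the average minibatch gradient. Let $\bar g_k$ be the conditional mean of that average. Its conditional variance is at most $G^2/m$.

The clients' mean squared distance from $\bar x_k$ is at most their mean squared distance from the point at which the round began. In expectation this is at most $\eta^2E^2G^2$. Gradients are evaluated within $\epsilon$ of the clients' points, so

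$$\mathbb E\|\bar g_k-\nabla\mathcal L(\bar x_k)\|^2\le2L^2(\eta^2E^2G^2+\epsilon^2).$$

Smoothness, the polarization identity and $\eta L\le1$ give

$$\mathbb E\mathcal L(\bar x_{k+1})\le\mathbb E\mathcal L(\bar x_k)-\frac\eta2\mathbb E\|\nabla\mathcal L(\bar x_k)\|^2+\frac\eta2\mathbb E\|\bar g_k-\nabla\mathcal L(\bar x_k)\|^2+\frac{\eta^2LG^2}{2m}.$$

Sum over $k$ and divide by $\eta ET/2$. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

We use a form of Landau's inequality. Suppose that $f:\mathbb R^p\to\mathbb R^p$ has a $\Gamma$-Lipschitz derivative, and that $\|f(z)-f(0)-z\|\le2\epsilon$ for $\|z\|\le1/m$. Taylor's theorem gives $\|Df(0)-I\|\le2\epsilon/b+\Gamma b/2$ for every $0<b\le1/m$. Taking $b=\min\{1/m,2\sqrt{\epsilon/\Gamma}\}$ yields

$$\|Df(0)-I\|\le\beta. \tag{6}$$

Fix a run and write $J_{i,t,s}=J_i(\varphi_{i,t,s})$ for $s<E$. We claim that $\|J'J^\top-I\|\le\beta$ in each case below.

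| $J$ | $J'$ | Change to the run | Weights observed |
|---|---|---|---|
| $J_{i,t,s}$ | $J_{i,t,s}$ | replace $d_{i,t,s}$ by $z$ | $h_i(\varphi_{i,t,s+1})$ |
| $J_{i,t,s}$ | $J_{i,t,s+1}$ | add $z$ to $d_{i,t,s}$ | $h_i(\varphi_{i,t,s+1})$ |
| $J_{j,t,E-1}$ | $J_{i,t+1,0}$ | add $mz$ to $d_{j,t,E-1}$ | $h_i(\bar\varphi_{t+1})$ |

In each case the observed weights are $f(z)=h_i(\psi+J^\top z)$, where $J_i(\psi)=J'$. The corresponding FedAvg point moves by exactly $z$. For $\|z\|\le1/m$ all steps have norm at most 2, so faithfulness applies. The derivative of $f$ is $\Gamma$-Lipschitz and $Df(0)=J'J^\top$. The claim follows from (6).

For a pair from the second or third row, expanding $(J-J')(J-J')^\top$ gives $\|J-J'\|\le2\sqrt\beta$.

Put $J_*=J_1(0)$. Every Jacobian from a round $t\ge2$ is joined to $J_*$ by a chain of at most $ET$ such pairs. A Jacobian from round 1 is joined to $J_*$ through the second broadcast by at most $2E\le ET$ pairs.

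Let $P_*=(J_*J_*^\top)^{-1/2}J_*$. Its rows are orthonormal and $\|J_*-P_*\|\le\beta$. Hence $\|J_{i,t,s}-P_*\|\le3ET\sqrt\beta$ throughout the run. Summing (1) over $s$ proves Theorem 2.

Under the hypotheses of Corollary 3, $3ET\sqrt\beta<1/2$. Let client 1 always take the same unit step. If client 2 takes that step too, then $\|u_{1,1}-u_{2,1}\|<E$. If it takes the opposite step, then $\|u_{1,1}-u_{2,1}\|>E$. ∎

### A.4 A Variance Criterion for Key Agreement

**Proposition 1.** *Let an efficient two-party protocol have transcript $Z$ and outputs $X,Y\in[-1,1]$ on a grid of polynomial size. Put $a=\mathbb E(X-Y)^2$ and $w=\mathbb E(X+Y)^2$. Let $\gamma\in(0,1]$ be constant and $\iota$ an inverse polynomial. Suppose that every efficient $G$ satisfies, for all large $\kappa$,*

$$\mathbb E(X+Y-G(Z))^2\ge b:=a+\gamma\min\{a,w-a\}+\iota. \tag{7}$$

*Then the protocol can be turned into key agreement.*

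We use the following published result.

**Theorem (Holenstein 2005).** *Suppose that an efficient protocol outputs two bits that differ with probability at most $e<1/2$. Suppose also that, conditioned on agreement, every efficient observer guesses the bit wrongly with probability at least $f$, for all large $\kappa$. If $e$ and $f$ are constants with $2f>e/(1-e)$, then key agreement can be built from the protocol as a black box.*

Lemma 1 uses Maurer's (1993) repetition code in the iterated form of Gander and Maurer (1994). Lemma 3 adapts the boosting proofs of Trevisan, Tulsiani, and Vadhan (2009) and Jetchev and Pietrzak (2014). It is a variance analogue of the entropy characterization of Vadhan and Zheng (2012).

In Lemmas 1 and 2, Alice and Bob hold the $X$ and $Y$ of independent copies of $(X,Y,Z)$, with $X,Y\in[-1,1]$. The observer is unbounded and sees every $Z$ and every message. Write $\mu(Z)=\mathbb E[(X+Y)/2\mid Z]$.

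**Lemma 1.** *Let $r=\mathbb EXY>0$ and $e_0=1/(1+\exp(300/\gamma^2))$. There is a protocol, depending only on $r$ and $\gamma$, that uses $O_\gamma(r^{-2})$ copies in expectation and outputs bits that differ with probability at most $e_0$. If $\mathbb E\mu^2\le(1-\gamma)r$, then with probability at least $100e_0$ the bits agree and the observer guesses wrongly.*

*Proof.* Put $t=\gamma/4$ and $c=t^2r\le1/16$. From each copy, Alice and Bob draw signs $A$ and $B$ with means $tX$ and $tY$. Let $p_\pm=\Pr(A=B=\pm1\mid Z)$. Then

$$p_\pm\ge\frac{(1-t)^2}4,\qquad p_+-p_-=t\mu,\qquad \mathbb E(p_++p_-)=\frac{1+c}2 .$$

Therefore

$$H:=\mathbb E(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{(1-\gamma)c}{(1-t)^2}\le(1-\gamma/2)c,$$

$$\beta:=2\mathbb E\sqrt{p_+p_-}=\frac{1+c}2-H\ge\frac{1-c}2(1+\gamma c).$$

Let $L$ be the least integer with $L\ln\frac{1+c}{1-c}\ge300/\gamma^2$. The parties build a block of $L$ copies conditioned on $A_1B_1=\dots=A_LB_L$, and they output $A_1$ and $B_1$.

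They build the block recursively from two blocks of lengths $\lceil L/2\rceil$ and $\lfloor L/2\rfloor$. Each party announces the product of its two leading signs. They keep the union if the announcements match, and otherwise start again. A match has probability at least $1/2$, so the expected number of copies is at most $4L^2$. Discarded copies are independent of the final block, and the announcements about that block are functions of $(A_1A_l)_l$.

Let $\mathcal N=(\frac{1+c}2)^L+(\frac{1-c}2)^L$. The outputs differ with probability $e=(\frac{1-c}2)^L/\mathcal N$. Since $2c\le\ln\frac{1+c}{1-c}\le3c$, we have $e\in[e_0/2,e_0]$ and $Lc\ge100/\gamma^2$.

The observer must choose between a sign vector $u$ and its negative. The probability of agreement together with a wrong guess is therefore at least

$$\frac1{2\mathcal N}\sum_{u\in\{\pm\}^L}\mathbb E\min\Big\{\prod_lp_{u_l}(Z_l),\prod_lp_{-u_l}(Z_l)\Big\}=\frac{\beta^L}{2\mathcal N}\,\mathbb E_*\exp\Big(-\Big|\sum_l\Lambda_l\Big|\Big).$$

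Here $\Lambda_l=\frac12\ln(p_{u_l}/p_{-u_l})$. Under $\mathbb E_*$, the pairs $(u_l,Z_l)$ are independent, with weight $\sqrt{p_+p_-}/\beta$ relative to counting measure times the law of $Z$.

By symmetry $\mathbb E_*\Lambda_l=0$. The inequality $z^2\le\exp(z)+\exp(-z)-2$ gives $\mathbb E_*\Lambda_l^2\le2H/\beta\le5c$. By Jensen's inequality, the probability above is at least

$$\frac e2\exp\big(\gamma Lc/2-\sqrt{5Lc}\big)\ge\frac{e_0}4\exp(27)>100e_0 .\qquad∎$$

**Lemma 2.** *Let $\mathbb E(X-Y)^2\le\bar a$, with $\bar a>0$. From $K=\lceil4/\bar a\rceil$ copies and one public coin, the parties can compute $X',Y'\in[-1,1]$ with the following property. Whenever $\mathbb E\operatorname{Var}(X+Y\mid Z)\ge(1+\gamma)\bar a$, the observer's conditional mean $\mu'$ of $(X'+Y')/2$ satisfies*

$$\mathbb EX'Y'-\mathbb E\mu'^2\ge\gamma^3/1600 .$$

*Proof.* Put $\tau=(\gamma/20)^2$ and $\omega^2=\tau/(K\bar a)\le\tau/4$. Alice forms the angle $2\omega\sum_k(X_k-\mathbb E(X-Y))$, and Bob forms $2\omega\sum_kY_k$. According to the coin, both output the cosine of their angle or both output the sine.

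Let $\Sigma$ and $\Delta$ be half the sum and half the difference of the angles. For a complex random variable $U$, write $V(U)=\mathbb E|U-\mathbb E[U\mid Z_1,\dots,Z_K]|^2$. The average of the two unit phasors is $e^{\mathrm i\Sigma}\cos\Delta$, and $2\mathbb EX'Y'=\mathbb E\cos2\Delta$. Hence

$$2(\mathbb EX'Y'-\mathbb E\mu'^2)=V(e^{\mathrm i\Sigma}\cos\Delta)-\mathbb E\sin^2\Delta. \tag{8}$$

The variable $\Delta$ is a sum of independent centered terms bounded by $4\omega$. So $\mathbb E\Delta^2\le\tau$ and $\mathbb E\Delta^4\le3\tau^2+16\omega^2\tau\le7\tau^2$. In particular, $\|1-\cos\Delta\|_2\le1.5\tau$.

Let $U_1,U_2$ be conditionally independent copies of $X+Y$ given $Z$. Since $\omega^2(U_1-U_2)^2\le4\tau$,

$$0\le\mathbb E\cos\omega(U_1-U_2)\le1-(1-\tau)(1+\gamma)\tau/K .$$

The lower bound holds because the middle quantity is the mean squared modulus of a conditional characteristic function. By independence of the copies,

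$$V(e^{\mathrm i\Sigma})=1-\big(\mathbb E\cos\omega(U_1-U_2)\big)^K\ge(1-\tau)^2(1+\gamma)\tau .$$

Now $\sqrt V$ is a seminorm bounded by the $L^2$ norm, so

$$\sqrt{V(e^{\mathrm i\Sigma}\cos\Delta)}\ge\sqrt\tau\big((1-\tau)\sqrt{1+\gamma}-1.5\sqrt\tau\big)\ge\sqrt\tau\,(1+\gamma/4).$$

Thus the right side of (8) is at least $\gamma\tau/2$, which proves the lemma. ∎

**Lemma 3.** *Assume (7). Fix a polynomial $s$ and an inverse polynomial $\eta$. For all large $\kappa$ there is a pair $(\tilde X,\tilde Y)$, jointly distributed with $Z$, such that:*

- *$(\tilde X,\tilde Y)$ has the same law as $(X,Y)$;*
- *circuits of size $s$ distinguish $(\tilde X,\tilde Y,Z)$ from $(X,Y,Z)$ with advantage at most $2\eta$;*
- *$\mathbb E\operatorname{Var}(\tilde X+\tilde Y\mid Z)\ge b-28\eta$.*

*Proof.* Let $\Omega$ be the grid of pairs and $\mathbf e\in\mathbb R^\Omega$ the indicator vector of $(X,Y)$. We build a circuit $\nu(Z)$ that outputs a distribution on $\Omega$, starting from the uniform one. Let $G_\nu(Z)$ be the mean of $x+y$ under $\nu(Z)$. Consider three kinds of test $f(Z)\in[-1,1]^\Omega$:

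- plus or minus a Boolean circuit of size $s$ in $(x,y,Z)$;
- the indicator of a subset of $\Omega$;
- the function $-G_\nu(Z)(x+y)/4$.

While some test has $\mathbb E\langle f,\mathbf e-\nu\rangle>\eta$, replace $\nu$ by the Euclidean projection of $\nu+\eta f/|\Omega|$ onto the simplex. Each update lowers $\mathbb E\|\mathbf e-\nu\|^2\le2$ by at least $\eta^2/|\Omega|$. It adds only polynomially many gates, because the previous vector $\nu(Z)$ is computed once and reused. Rounding with exponentially small error does not affect this bound on the number of updates beyond a constant factor. The final $\nu$ is therefore efficient.

Draw $(\tilde X,\tilde Y)$ from $\nu(Z)$. The third test gives $\mathbb E[G_\nu(X+Y)]\ge\mathbb EG_\nu^2-4\eta$. Applying (7) to $G_\nu$, we obtain $b\le w-\mathbb EG_\nu^2+8\eta$.

By the second kind of test, the laws of the two pairs are within $\eta$ in total variation. So $\mathbb E(\tilde X+\tilde Y)^2\ge w-4\eta$, and the mean conditional variance is at least $b-12\eta$.

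Finally, alter $(\tilde X,\tilde Y)$ with probability at most $\eta$ so that the two laws agree exactly. This costs at most $16\eta$ in variance and $\eta$ in advantage. ∎

**Proof of Proposition 1.** Taking $G=0$ in (7) shows that $w-a\ge\iota$. Put $\gamma'=\gamma^3/2000$, and let $e_0$ be the constant of Lemma 1 for $\gamma'$.

First consider any source with the given law of $(X,Y)$ and with $\mathbb E\operatorname{Var}(X+Y\mid Z)\ge b-\iota/2$. There are two cases.

- If $w-a\le a$, then $r=(w-a)/4\ge\iota/4$ and $4\mathbb E\mu^2=w-\mathbb E\operatorname{Var}(X+Y\mid Z)\le(1-\gamma)(w-a)$. So Lemma 1 applies with $\gamma'$.
- If $a<w-a$, apply Lemma 2 with $\bar a=a+\iota/4$. Even with sines and cosines rounded to $\kappa$ bits, its outputs satisfy $\mathbb EX'Y'\ge\gamma'$ and $\mathbb E\mu'^2\le(1-\gamma')\mathbb EX'Y'$. So Lemma 1 applies to them with $\gamma'$.

Stop the resulting protocol at $\kappa$ times its expected cost, which changes probabilities by at most $1/\kappa$. Multiply both outputs by a public random sign to make them unbiased. The protocol is efficient, and its parameters do not involve $Z$. For large $\kappa$, its outputs differ with probability at most $2e_0$.

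Now run it on the real source against an efficient observer. The event that the bits agree and the guess is wrong is an efficient test on polynomially many copies. Apply Lemma 3, with $s$ the size of this test and $\eta\le\iota/56$ sufficiently small. Replace the copies by simulated ones, one at a time, hard-wiring the other copies and the coins. The probability of the event changes by $o(1)$ in total.

The simulated source is of the kind considered above. So on the real source the event has probability at least $100e_0-o(1)\ge50e_0$. Holenstein's theorem applies with $e=2e_0$ and $f=50e_0$. ∎

### A.5 Proofs of Theorem 3 and Corollary 4

The random split below follows Haitner et al. (2022). The reconstruction is a Fourier argument in the style of Dwork and Yekhanin (2008).

*Step 1: normalization.* Replace $F$ by $tF$, where $t\in[0,1]$ minimizes $\mathbb E\|tF-S\|^2$. This does not increase the claimed bound, which is nondecreasing in $a$. Since $\mathbb E\|S\|^2=I$, optimality of $t$ gives $\mathbb E\|F\|^2\le I-a$.

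Put $x_0=-F$, $x_i=g_i$ for $i\ge1$, and $w=\sum_{i\ge0}\mathbb E\|x_i\|^2$. Then

$$\mathbb E\Big\|\sum_{i\ge0}x_i\Big\|^2=a,\qquad w-a\le2(I-a).$$

Suppose that every efficient attack has, for all large $\kappa$, total error at least

$$a+\gamma\min\{a,I-a\}+\kappa^{-c}/2. \tag{9}$$

Then every efficient estimate of $(x_0,\dots,x_m)$ from $\mathcal V$ has total error at least $a+\frac\gamma2\min\{a,w-a\}+\kappa^{-c}/2$.

By the fourth-moment bound, we may clip and round all coordinates to a common grid of polynomial size. This changes $a$, $w$ and the error bound by an arbitrarily small inverse polynomial. The bound thus persists with $\kappa^{-c}/4$ as its last term, and $\sum_i|x_{ik}|\le\Lambda$ for some polynomial $\Lambda$.

*Step 2: two parties.* Alice publishes $\mathcal P$, the server's coins, a uniform coordinate $k$, and uniform signs $s_0,\dots,s_m$. She simulates the clients with $s_i=1$, and Bob simulates the others. This is possible because the clients are independent given $\mathcal P$. All messages are sent in public, so the transcript is $Z=(\mathcal V,s,k)$. The outputs are

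$$X=\frac1\Lambda\sum_{s_i=1}x_{ik},\qquad Y=-\frac1\Lambda\sum_{s_i=-1}x_{ik}.$$

Then $\mathbb E(X-Y)^2=a/(p\Lambda^2)$. The signs are independent of the run and $X+Y=\sum_is_ix_{ik}/\Lambda$, so $\mathbb E(X+Y)^2=w/(p\Lambda^2)$.

Let $G$ be an efficient predictor of $X+Y$. We may take it deterministic and bounded by 2. Put $G_{ik}=\mathbb E_s[s_iG(\mathcal V,s,k)]$. Bessel's inequality gives

$$\sum_i(x_{ik}/\Lambda-G_{ik})^2\le\mathbb E_s(X+Y-G)^2 .$$

The server can estimate every $G_{ik}$ without bias by sampling signs, with any inverse-polynomial variance. Multiplying by $\Lambda$ gives an efficient estimate of the $x_i$. Step 1 therefore implies

$$p\Lambda^2\,\mathbb E(X+Y-G)^2\ge a+\tfrac\gamma2\min\{a,w-a\}+\kappa^{-c}/8 .$$

This is (7) with constant $\gamma/2$, and Proposition 1 yields key agreement.

*Step 3: local randomizers.* In the remaining case, some efficient attack $\tilde g$ has error below (9) for infinitely many $\kappa$. Let the server simulate $n'$ independent runs with the same $\mathcal P$, and subtract from $\tilde g_i$ its average error in those runs. Call the result $\hat g_i$.

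Then $\mathbb E[\hat g_i-g_i\mid\mathcal P]=0$, and the total error grows by a factor of at most $1+1/n'$. For a large polynomial $n'$, the increase is at most $\kappa^{-c}/2$.

Define $\mathcal R_i(\mathcal P,D_i)$ as follows. Sample the other datasets and all coins afresh, simulate the framework with $D_i$ as client $i$'s data, and output $\hat g_i$ of the resulting view. Part 1 of the theorem holds by construction. Given $\mathcal P$, the errors $\mathcal R_i-g_i$ are independent and centered, so their second moments add. This proves part 2. ∎

**Corollary 4.** Take $F=s_0-(p/R)(\hat\theta-\theta^*)$, with $s_0$ as in (3). Then

$$a=\mathbb E\|F-S\|^2=I_0+I-2p^2/R+p^2/R=I-\mathcal G .$$

Since $a\ge0$, we have $p/R\le(I_0+I)/p$, so $F$ has a polynomially bounded fourth moment. Apply Theorem 3 and use $\min\{a,I-a\}\le\mathcal G$. ∎
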